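# Rank-based covariance adaptation over nonconvex landscapes of unknown geometry

Claude

*Autonomous unpublished manuscript*

**Evolution strategies with covariance adaptation are designed to be insensitive both to increasing transformations of the objective and to linear changes of coordinates. Known rates for comparison-based search on general nonconvex functions reflect only the first property, since they deteriorate polynomially with the conditioning. We give a method, Level-set Adaptive Covariance Evolution (LACE), whose guarantee reflects both. Suppose that some increasing transformation of the objective is $L$-smooth in some unknown norm on $\mathbb R^n$ and has initial gap $\Delta$. LACE then visits a point whose gradient is at most $\epsilon$ in the dual norm after $\tilde{\mathcal O}(n^4(1+L\Delta/\epsilon^2))$ comparisons in expectation. The distortion between the unknown norm and the initial covariance enters only polylogarithmically. No convexity is assumed, and the norm need not be Euclidean. The proof shows that a population that has diffused inside a sublevel set cannot, through selection, suppress the directions in which the objective is smooth. We also obtain linear convergence under a Polyak–Łojasiewicz condition in an unknown norm, and a guarantee for stochastic landscapes.**

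The problem studied here is

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ may be nonconvex and the only available operation is to ask whether $f(y)<f(x)$.

Pei et al. [1] set out to unite the guarantees of gradient methods with the adaptability of evolutionary algorithms, noting that the theory of the latter is largely confined to benchmark problems. Their method, PVRE, converges from any initial step-size. It does, however, use numerical objective values and a fixed isotropic search distribution. Evolution strategies such as CMA-ES [2] aim at more. They use only ranks, and they learn a full covariance matrix in order to recover from a bad coordinate system.

Whether this stronger adaptability can be guaranteed on general smooth landscapes is the question addressed here. Take $f(x)=\phi(Ax)$, with $\phi$ an $L$-smooth function and $A$ an unknown invertible matrix. The known bounds for isotropic comparison-based methods [3,4] give $\|\nabla\phi\|\le\epsilon$ after $\mathcal O(n\,\mathrm{cond}(A)^2L\Delta/\epsilon^2)$ comparisons. Covariance adaptation is meant to remove the factor $\mathrm{cond}(A)^2$, but the convergence proof for CMA-ES concerns ellipsoidal functions [5].

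There are two obstacles. Without convexity, a failed step yields no cutting plane. With comparisons alone there is no unit of objective value, so secant equations and sufficient-decrease tests are unavailable.

We overcome both by letting the population diffuse through the current sublevel set before updating the covariance. The walk need not mix, and the set may be disconnected. Local equilibrium suffices, and an entropy argument shows that it is reached in polynomial time. Our main technical result, Lemma 2, is a weighted perimeter inequality showing that selection near local equilibrium respects the unknown geometry. As a consequence, the polynomial dependence on the conditioning becomes polylogarithmic. The price is a factor $n^4$ in place of $n$.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|g\|_P=(g^\top Pg)^{1/2}$. $\mathcal N$ is the standard Gaussian law on $\mathbb R^n$, and $\gamma_s$ is the density of $sz$ for $z\sim\mathcal N$. The letter $C$ stands for absolute constants that may change between lines and do not depend on the constant $c_0$ in (6). $\tilde{\mathcal O}$ hides logarithmic factors.

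## Preliminaries and assumptions

We first describe the unknown geometry and then list the assumptions.

### Smoothness in an arbitrary norm

Let $K\subset\mathbb R^n$ be an origin-symmetric convex body. Write $\|\cdot\|_K$ for the norm with unit ball $K$, and $\|g\|_{K^*}=\max_{v\in K}\langle g,v\rangle$ for its dual.

**Definition 1** (*Smoothness and stationarity*) A differentiable function $f$ is $(L,K)$-smooth if
$$\|\nabla f(x)-\nabla f(y)\|_{K^*}\le L\|x-y\|_K\qquad\forall x,y.$$
A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|_{K^*}\le\epsilon$.

We use John's theorem for the minimum-volume enclosing ellipsoid; see [6].

**Proposition 1** (John) *There are $v_i\in K$ and $\alpha_i\ge0$ with $\sum_i\alpha_i=n$ such that $P=\sum_i\alpha_iv_iv_i^\top$ is positive definite and*
$$K\subseteq\{v:v^\top P^{-1}v\le1\}\subseteq\sqrt n\,K.\tag{2}$$

### Assumptions

**Assumption 1** (*Lower bound*) $f_*=\inf f>-\infty$. We put $\Delta=f(x_0)-f_*$.

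**Assumption 2** (*Smoothness*) $f$ is $(L,K)$-smooth for some $L>0$ and some $K$.

**Assumption 3** (*Distortion*) For the target accuracy $\epsilon$, the number $\kappa\ge1$ satisfies
$$\kappa^{-1}\|v\|\le (L/\epsilon)\|v\|_K\le\kappa\|v\|\qquad\forall v.$$

Assumption 3 always holds for large enough $\kappa$. The algorithm is given only $x_0$ and $\kappa$, and we later remove the need for $\kappa$. The initial covariance is the identity. Any other choice reduces to this one by a change of coordinates.

In the analysis we replace $f$ by $Lf/\epsilon^2$ and $K$ by $(\epsilon/L)K$, which changes no comparison. Thus **$L=\epsilon=1$ in Proposition 2 and in all lemmas**. Let $P$ be the matrix of Proposition 1 for this rescaled body, and let
$$\mathcal S=\{x:\|\nabla f(x)\|_{K^*}\le1\}.$$
Proposition 1 and Assumption 3 give
$$P\succeq\kappa^{-2}I,\qquad \operatorname{tr}P\le n\kappa^2,\qquad \|\nabla f(x)\|_P>1\ \text{ for }x\notin\mathcal S.\tag{3}$$

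Outside $\mathcal S$, the level sets have bounded mean curvature in the geometry of $P$. The following form of this fact is proved in Appendix A.

**Proposition 2** (Normal field) *There are Lipschitz maps $\theta:\mathbb R^n\to[0,1]$ and $\chi:\mathbb R^n\to\mathbb R^n$ such that $\theta=1$ outside $\mathcal S$ and, almost everywhere,*
$$\|\chi\|_{P^{-1}}\le1,\quad\langle\nabla f,\chi\rangle=\theta\|\nabla f\|_P,\quad\|\nabla\theta\|_P\le3n,\quad|\operatorname{div}\chi|\le7n.\tag{4}$$

## LACE: Level-set adaptive covariance evolution

LACE maintains an incumbent $x_t$ and a covariance matrix $B_t^{-1}$. The analysis tracks the quantity
$$R_t=\sqrt{\operatorname{tr}(PB_t)},\tag{5}$$
which the algorithm cannot observe. It is large when mutations are too short in some direction along which $K$ is long. The task is to keep $R_t$ polynomial in $n$ while shrinking the covariance enough for mutations to succeed.

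For a sufficiently large absolute constant $c_0$, the hyperparameters are
$$\Lambda=5\log(c_0n\kappa),\quad s_0=e^{-\Lambda},\quad\tau=\lceil c_0(n\Lambda)^3\rceil,\quad\beta=\frac1{100n\Lambda},\quad\eta=\frac1{2500\Lambda}.\tag{6}$$
Step-sizes are drawn from the log-uniform law $\nu(ds)=ds/(\Lambda s)$ on $[s_0,1]$. Note that $\mathbb E_{s\sim\nu}[s]\le1/\Lambda$.

Throughout this section Assumptions 1 to 3 hold. We fix a generation $t$, condition on the past, and suppose that $x_t\notin\mathcal S$. The lemmas are proved in Appendix B.

### Population-based exploration of a sublevel set

Let $\Omega=\{y:f(y)<f(x_t)\}$. We describe the generation in the coordinates $B_t^{1/2}x$, where mutations are isotropic. In these coordinates $P$ becomes $B_t^{1/2}PB_t^{1/2}$, which has trace $R_t^2$, and (4) is unchanged.

The first parent is $y_1=x_t+s_0z_0$ with $z_0\sim\mathcal N$. For $k=1,\dots,\tau$, the parent $y_k$ produces the offspring
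$$y_k'=y_k+s_kz_k,\qquad s_k\sim\nu,\quad z_k\sim\mathcal N.$$
Put $J_k=1$ if both $y_1$ and $y_k'$ lie in $\Omega$, and $J_k=0$ otherwise. When $J_k=1$, the offspring replaces its parent with probability $1/2$. An offspring therefore competes against the incumbent, and may be worse than its own parent.

Let $\mu_k$ be the sub-probability density of $y_k$ on the event $y_1\in\Omega$. We say that the generation *hits* if one of $y_1,y_1',\dots,y_\tau'$ lies in $\Omega\cap\mathcal S$, and we write $p_t$ for the probability of a hit. For a sub-probability density $\mu$ that vanishes outside $\Omega$, define
$$\mathcal E_s(\mu)=\iint_{\Omega\times\Omega}\left(\sqrt{\mu(y)}-\sqrt{\mu(y')}\right)^2\gamma_s(y-y')\,dy\,dy',$$
$$Q_s(\mu)=\int\mu\sqrt{\mathbf 1_{\Omega\cap\mathcal S}*\gamma_s},\qquad e_s(\mu)=\sqrt{\mathcal E_s(\mu)}+Q_s(\mu).$$
The energy $\mathcal E_s$ measures how far $\mu$ is from being locally uniform on $\Omega$. The term $Q_s$ accounts for the region where the gradient is already small.

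**Lemma 1** (Local equilibrium)
$$\bar e:=\frac1\tau\sum_{k=1}^\tau\mathbb E_{s\sim\nu}[e_s(\mu_k)]\le\frac{C}{\sqrt{c_0}\,n\Lambda}+p_t.$$

### Covariance adaptation from successful mutations

As is usual in covariance adaptation, we compare the second moment of successful mutations with that of all mutations:
$$G_s(\mu)=\int\mu(y)\,\mathbb E_{z\sim\mathcal N}\left[\mathbf 1_\Omega(y+sz)(I-zz^\top)\right]dy.$$
A positive eigenvalue of $G_s(\mu)$ recommends shrinking the covariance along its eigenvector.

For an arbitrary parent this recommendation can be wrong. If $f$ is linear and the parent lies at distance $s$ inside the half-space $\Omega$, the statistic recommends shrinking exactly the descent direction. The next lemma shows that local equilibrium prevents this. It also shows that few successful offspring are only marginally better than the incumbent.

**Lemma 2** (Selection near equilibrium) *Let $\mu$ be a bounded sub-probability density that vanishes outside $\Omega$. For all $s,h>0$,*
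$$\operatorname{tr}(PG_s(\mu))\le C\left(nsR_t+R_t^2e_s(\mu)\right),\tag{7}$$
$$\int\mu(y)\Pr_{z\sim\mathcal N}\left[0<f(x_t)-f(y+sz)<h\right]dy\le e_s(\mu)+Ch\left(n+\frac{R_te_s(\mu)}s\right).\tag{8}$$

The trivial bound in (7) is of order $R_t^2$. At equilibrium the bound is linear in $R_t$, so a slow uniform expansion of the covariance outweighs it whenever $R_t$ is large.

We now return to the original coordinates and define the update
$$\hat G_t=\frac1\tau\sum_{k=1}^\tau(1-s_k)J_k(I-z_kz_k^\top),\qquad \tilde G_t=\hat G_t\,\mathbf 1\{\|\hat G_t\|_F\le4\},\tag{9}$$
$$B_{t+1}=(1-\eta\beta)B_t+\eta B_t^{1/2}\tilde G_tB_t^{1/2}+\eta\beta\kappa^{-2}I.\tag{10}$$
Since $\eta\beta+4\eta<1$ and $B_0=I$, we always have
$$B_t\succeq\eta\beta\kappa^{-2}I.\tag{11}$$

Let $a(s)$ be the average success probability at step-size $s$:
$$a(s)=\frac1\tau\sum_{k=1}^\tau\Pr\left[y_1\in\Omega,\ y_k+sB_t^{-1/2}z\in\Omega\right],$$
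where $z\sim\mathcal N$ is independent of the walk.

**Lemma 3** (Drift of the covariance) *There is an absolute constant $C_1$ such that, for all sufficiently large $c_0$,*
$$\mathbb E[R_{t+1}^2]-R_t^2\le\eta\beta\left(C_1n^4-\tfrac12R_t^2\right)+C_1\eta p_tR_t^2,\tag{12}$$
$$\mathbb E[\log\det B_{t+1}]-\log\det B_t\ge\frac\eta\Lambda\left((1-s_0)a(s_0)-\int_{s_0}^1a(s)\,ds-0.03\right).\tag{13}$$

Inequality (12) drives $R_t$ down to order $n^2$. At that level, tiny mutations succeed with constant probability. If mutations of ordinary size also succeed, then (8) yields a decrease of order $1/n$ in the objective. If they fail, then (13) increases $\det B_t$, which cannot continue while $R_t$ stays bounded.

One potential covers all these cases. With $\bar R=c_1n^2$, put
$$\Gamma(PB)=1600\,n\log\left(1+\frac{\operatorname{tr}(PB)}{\bar R^2}\right)-\log\det\frac{PB}{\bar R^2},\qquad\Psi_t=\Gamma(PB_t)+c_2\eta n\,(f(x_t)-f_*).\tag{14}$$
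The eigenvalues of $PB$ are positive and at most its trace, so $\Gamma\ge0$ and $\Psi_t\ge0$.

**Lemma 4** (Per-generation progress) *There are absolute constants $c_1,c_2$ such that, for all sufficiently large $c_0$,*
$$\mathbb E[\Psi_{t+1}]\le\Psi_t-\frac{\eta}{100\Lambda}+Cn\eta p_t.$$

## Main results

Algorithm 1 collects the steps above. A generation evaluates $\tau+1$ new points and makes at most $2(\tau+1)$ comparisons. The results of this section are proved in Appendix C.

> **Algorithm 1.** Level-set Adaptive Covariance Evolution (LACE).
>
> **Require:** $x_0\in\mathbb R^n$ and $\kappa\ge1$. Use the settings (6) and $B_0=I$.
>
> **For** $t=0,1,2,\dots$:
> 1. Draw $z_0\sim\mathcal N$ and set $y_1=x_t+s_0B_t^{-1/2}z_0$.
> 2. **For** $k=1,\dots,\tau$:
>    - Draw $s_k\sim\nu$ and $z_k\sim\mathcal N$, and set $y_k'=y_k+s_kB_t^{-1/2}z_k$.
>    - Set $J_k=\mathbf 1\{f(y_1)<f(x_t)\text{ and }f(y_k')<f(x_t)\}$.
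>    - Set $y_{k+1}=y_k'$ with probability $J_k/2$, and $y_{k+1}=y_k$ otherwise.
> 3. Compute $B_{t+1}$ by (9) and (10).
> 4. Let $x_{t+1}$ be the best of $x_t,y_1,y_1',\dots,y_\tau'$, with ties going to the earliest.

**Theorem 1** *Suppose Assumptions 1 to 3 hold. Let $T$ be the number of generations that Algorithm 1 runs until it has evaluated an $\epsilon$-stationary point better than the current incumbent, with $T=0$ if $x_0$ is $\epsilon$-stationary. Then*
$$\mathbb E[T]\le Cn\Lambda\left(\frac{L\Delta}{\epsilon^2}+\Lambda^2\right).$$
*The expected number of comparisons is therefore*
$$\mathcal O\left(n^4\log^4(2n\kappa)\,\frac{L\Delta}{\epsilon^2}+n^4\log^6(2n\kappa)\right).$$

**Remark** (Invariance) The run does not depend on $K$, $L$, $\Delta$ or $\epsilon$. It is also unchanged if $f$ is replaced by $\varphi\circ f$ for a strictly increasing $\varphi$. The same run therefore satisfies the bound for every $\varphi,K,L,\epsilon$ for which $\varphi\circ f$ meets the assumptions, with $\Delta$ and stationarity referring to $\varphi\circ f$.

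**Remark** (Unknown distortion) Interleave copies with $\kappa_j=2^{2^j}$, giving copy $j\ge1$ a share $1/(j(j+1))$ of the comparisons. This costs a further factor $\mathcal O((\log\log(4\kappa))^2)$ and requires no information about the problem.

The next result concerns the incumbent and its objective value. Its accuracy criterion involves no norm, so the bound can be minimized over $K$.

**Corollary 1** (Linear convergence) *Suppose Assumptions 1 and 2 hold, and that $\|\nabla f(x)\|_{K^*}^2\ge2\lambda(f(x)-f_*)$ for some $\lambda>0$ and all $x$. Let $0<\delta<\Delta$, and let Assumption 3 hold for all $\epsilon\in[\sqrt{\lambda\delta},\sqrt{\lambda\Delta}]$. Then the expected number of comparisons until $f(x_t)-f_*\le\delta$ is*
$$\mathcal O\left(n^4\Lambda^4\left(\frac L\lambda\log\frac{2\Delta}\delta+\Lambda^2\right)\right).$$

Stochastic landscapes $f(x)=\mathbb E_\xi[F(x;\xi)]$ can be handled by ranking all individuals on one shared batch.

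**Corollary 2** (Stochastic landscapes) *Suppose every $F(\cdot;\xi)$ is nonnegative and $(L,K)$-smooth, $\mathbb E[\nabla F(x;\xi)]=\nabla f(x)$, and $\|\nabla F(x;\xi)-\nabla f(x)\|_{K^*}\le\sigma$ for all $x$ and $\xi$. Let Assumption 3 hold. Run Algorithm 1 on the average of $b$ independent components, for a suitable $b=\tilde{\mathcal O}(1+n\sigma^2/\epsilon^2)$. With probability at least $0.7$, it evaluates a $4\epsilon$-stationary point of $f$ within*
$$\tilde{\mathcal O}\left(n^4\left(1+\frac{Lf(x_0)}{\epsilon^2}\right)\left(1+\frac{n\sigma^2}{\epsilon^2}\right)\right)$$
*component evaluations.*

## Related work

On smooth nonconvex functions, the stochastic three-point method [3] and the (1+1) evolution strategy with the one-fifth success rule [4] need $\mathcal O(nL\Delta/\epsilon^2)$ evaluations to leading order. Wang et al. [7] also study the search for stationary points by comparisons. These guarantees are stated in a prescribed geometry. Linear convergence has been analyzed for step-size adaptive strategies on scaling-invariant functions [8] and near local minima [9], and for CMA-ES on ellipsoidal functions [5]. We know of no earlier comparison-based guarantee on general smooth nonconvex functions whose dependence on the distortion is polylogarithmic.

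With gradients, multidimensional backtracking [10] competes with the best diagonal preconditioner on strongly convex functions. Adaptive preconditioning for nonconvex problems is analyzed in [11,12]. These methods use gradient magnitudes, which comparisons do not supply. For convex problems, random walks combined with rounding give logarithmic dependence on the initial geometry [13]. That approach relies on global mixing, which can fail in our setting.

Several of our ingredients have earlier sources:

- Adapting a Gaussian to the points accepted below a threshold goes back to Gaussian adaptation [14]. Sampling successive sublevel sets underlies pure adaptive search [15].
- The statistic in (9) is the usual covariance gradient of evolution strategies [2,16]. Searching over logarithmically many step-size scales appears in [17].
- Lemma 1 adapts the use of entropy dissipation as a stationarity measure in non-log-concave sampling [18].
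- Splitting a Gaussian step into two halves, as in the proof of Lemma 2, is familiar from proximal samplers [19].
- Potentials that combine a trace and a log-determinant come from quasi-Newton analysis [20].
- Ranking on a large shared batch was used in [21].

The new steps are Lemma 2 and its use to control a rank-based covariance update without convexity.

## Conclusion

Comparisons alone suffice to learn enough of the geometry of any smooth nonconvex landscape to match the $L\Delta/\epsilon^2$ rate of steepest descent in every norm. The overhead is polynomial in the dimension and in the logarithm of the distortion.

The result has limits. We do not know whether the factor $n^4$ is necessary. Theorem 1 bounds the time to visit a stationary point and does not identify that point. Corollary 2 has rate $\epsilon^{-4}$, whereas PVRE attains $\epsilon^{-3}$ using objective values and a known norm. Finally, the proof depends on the long walk within each generation, so it does not cover CMA-ES with its default selection rule.

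## Appendix A: Proof of Proposition 2

The Hessian $H=\nabla^2f$ exists and is symmetric almost everywhere, and it satisfies $|u^\top Hv|\le\|u\|_K\|v\|_K$. By Proposition 1,
$$|\operatorname{tr}(PH)|\le\sum_i\alpha_i|v_i^\top Hv_i|\le n,\qquad\|P^{1/2}HP^{1/2}\|_{\rm op}\le n.$$

Choose a smooth function $\vartheta$ that vanishes on $[0,1/2]$, equals $1$ on $[1,\infty)$, and has $0\le\vartheta'\le3$. With $g=\nabla f$, set
$$\theta=\vartheta(\|g\|_P),\qquad\chi=\theta\,Pg/\|g\|_P,$$
and set $\chi=0$ where $g=0$. Both are smooth Lipschitz functions of $g$. By (3), $\theta=1$ outside $\mathcal S$. The first two claims in (4) are immediate.

For the other two, only points with $\|g\|_P>1/2$ matter. There, put $u=P^{1/2}g/\|g\|_P$, a unit vector. Then $\|\nabla\theta\|_P\le3\|P^{1/2}HP^{1/2}u\|\le3n$, and
$$\operatorname{div}\chi=\langle P^{1/2}\nabla\theta,u\rangle+\theta\,\frac{\operatorname{tr}(PH)-u^\top P^{1/2}HP^{1/2}u}{\|g\|_P}.$$
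The right-hand side has absolute value at most $3n+4n$. ∎

## Appendix B: Proofs of the lemmas

We write $R=R_t$ and $p=p_t$. Lemmas 1 and 2 are proved in the coordinates in which mutations are isotropic. The open set $\Omega$ is nonempty because $\nabla f(x_t)\ne0$.

### Proof of Lemma 1

*The energy.* Let $M$ be the Markov kernel on $\Omega$ that proposes a step with density $\mathbb E_{s\sim\nu}[\gamma_s]$ and stays in place if the proposal leaves $\Omega$. The measure $dy\,M(y,dy')$ is symmetric, so
$$\mu_{k+1}(y)=\int\frac{\mu_k(y)+\mu_k(y')}2\,M(y,dy').$$
In particular, $\|\mu_k\|_\infty\le\|\mu_1\|_\infty\le e^{n\Lambda}$.

Let $\Phi(u)=u\log u$. The inequality $\Phi(1+u)+\Phi(1-u)\ge u^2$ for $|u|\le1$ implies, for $u,v\ge0$,
$$\frac{\Phi(u)+\Phi(v)}2-\Phi\left(\frac{u+v}2\right)\ge\frac{(u-v)^2}{4(u+v)}\ge\frac{(\sqrt u-\sqrt v)^2}4.$$
Jensen's inequality and the symmetry of $M$ now give
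$$\int\Phi(\mu_{k+1})\le\int\Phi(\mu_k)-\tfrac14\mathbb E_{s\sim\nu}[\mathcal E_s(\mu_k)].\tag{15}$$
These integrals are finite because each $\mu_k$ is bounded and has a finite second moment.

We have $\int\Phi(\mu_1)\le n\Lambda$. Also, $\|y_{\tau+1}-x_t\|\le\sum_{k=0}^\tau\|z_k\|$, so this distance has second moment at most $n(\tau+1)^2$. Integrate the inequality $\Phi(u)\ge u\log v-v$ with $u=\mu_{\tau+1}$ and $v=\gamma_{\tau+1}(\cdot-x_t)$. This gives
$$\int\Phi(\mu_{\tau+1})\ge-n\log(\tau+1)-3n\ge-Cn\Lambda.$$
Summing (15) shows that the average of $\mathcal E_s(\mu_k)$ over $k$ and $s$ is at most $Cn\Lambda/\tau$. By Jensen's inequality, the average of its square root is at most $C/(\sqrt{c_0}\,n\Lambda)$.

*The stationary region.* Let $q_k$ be the probability that $J_k=1$ and $y_k'\in\mathcal S$, conditional on the walk before step $k$. By Jensen's inequality, $\mathbb E_{s\sim\nu}[Q_s(\mu_k)]\le\mathbb E\sqrt{q_k}$.

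Let $k^*$ be the first index at which this event occurs. Then $\mathbb E\sum_{k\le\min(k^*,\tau)}q_k\le1$ and $\Pr[k^*\le\tau]\le p$. Apply Cauchy–Schwarz to the terms with $k\le k^*$, and bound the remaining terms by $1$:
$$\mathbb E\left[\frac1\tau\sum_{k=1}^\tau\sqrt{q_k}\right]\le\tau^{-1/2}+p.$$
Since $\tau^{-1/2}\le1/(\sqrt{c_0}\,n\Lambda)$, the lemma follows. ∎

### Proof of Lemma 2

Abbreviate $\mathcal E_s(\mu)$, $Q_s(\mu)$ and $e_s(\mu)$ to $\mathcal E$, $Q$ and $e$. Put $r=s/\sqrt2$ and $\gamma=\gamma_r$, so that $\gamma*\gamma=\gamma_s$. Define
$$\omega=\mathbf 1_\Omega*\gamma,\qquad m=\mu*\gamma,\qquad w=m\,\omega^{-1/4},\qquad\rho=w*\gamma.$$
Since $0<\omega\le1$,
$$\rho\ge\mu*\gamma_s,\qquad\int_\Omega\rho=\int m\,\omega^{3/4}\le1.\tag{16}$$

For $z\sim\mathcal N$ we have $\mathbb E\|z\|_P^2=R^2$ and $\mathbb E\|z\|_P^4\le3R^4$. For measurable $u$ with $0\le u\le1$, the identity $\nabla(u*\gamma)(y)=r^{-1}\mathbb E[u(y+rz)z]$ and Hölder's inequality give
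$$\|\nabla(u*\gamma)\|_P\le\frac{2R}r(u*\gamma)^{3/4}.\tag{17}$$
Together with $\mu\le\|\mu\|_\infty\mathbf 1_\Omega$, this shows that $w$ and $\nabla w$ are bounded. Hence $\nabla\rho=(\nabla w)*\gamma$.

Let $V=\nabla m-(m/\omega)\nabla\omega$, and set
$$D=\int\omega^{3/4}\|V\|_P,\qquad X=\int w\|\nabla\omega\|_P,\qquad Y=\int_\Omega\|\nabla\rho\|_P.$$
Here $X$ is a smoothed, weighted perimeter of $\Omega$. It is finite, because (17) gives $X\le2R/r$. Differentiating $w$ yields $\omega\nabla w=\omega^{3/4}V+\frac34w\nabla\omega$. Therefore
$$Y\le\int\omega\|\nabla w\|_P\le D+\tfrac34X.\tag{18}$$

*Step 1: the energy controls $D$.* Fix $y$. Let $U=y+rz$ and $U'=y+rz'$ with independent $z,z'\sim\mathcal N$. At the point $y$,
$$\omega V=\omega\nabla m-m\nabla\omega=\frac1r\,\mathbb E\left[\mathbf 1_\Omega(U)\mathbf 1_\Omega(U')\big(\mu(U)-\mu(U')\big)z\right].$$
Define
$$\varepsilon(y)=\mathbb E\left[\mathbf 1_\Omega(U)\mathbf 1_\Omega(U')\left(\sqrt{\mu(U)}-\sqrt{\mu(U')}\right)^2\right],$$
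so that $\int\varepsilon=\mathcal E$. Factor $\mu(U)-\mu(U')$ as a difference of squares and apply Cauchy–Schwarz:
$$\omega^2\|V\|_P^2\le\frac{2\varepsilon}{r^2}\left(\omega\,\mathbb E[\mu(U)\|z\|_P^2]+m\,\mathbb E[\mathbf 1_\Omega(U)\|z\|_P^2]\right).$$
The last expectation is at most $\sqrt{3\omega}\,R^2$. Dividing by $\sqrt\omega$ gives
$$\omega^{3/2}\|V\|_P^2\le\frac{2\varepsilon}{r^2}\left(\mathbb E[\mu(U)\|z\|_P^2]+\sqrt3R^2m\right).$$
The bracket integrates over $y$ to at most $(1+\sqrt3)R^2$. A second application of Cauchy–Schwarz yields
$$D\le3R\sqrt{\mathcal E}/r.\tag{19}$$

*Step 2: the divergence theorem controls a boundary layer.* Put $d=f(x_t)-f$ and $\psi_h=\min\{1,\max\{d,0\}/h\}$. Define
$$\ell_h=\frac1h\int_{\{0<d<h\}}\rho\,\theta\,\|\nabla f\|_P=-\int\rho\,\langle\nabla\psi_h,\chi\rangle.$$
The field $\psi_h\rho\chi$ is locally Lipschitz, and it is integrable by (16). Its divergence is
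$$\rho\langle\nabla\psi_h,\chi\rangle+\psi_h\langle\nabla\rho,\chi\rangle+\psi_h\rho\operatorname{div}\chi.$$
The first term is nonpositive. By (4) and (16), the other two have $L^1$ norms at most $Y$ and $7n$, and $Y$ is finite by (18) and (19). Integrate against smooth compactly supported cutoffs that increase to $1$ and whose gradients tend uniformly to zero. In the limit,
$$\ell_h\le7n+Y\qquad\text{for every }h>0.\tag{20}$$

*Step 3: the boundary layer controls $X$.* Split $\omega=\omega_1+\omega_0$, where
$$\omega_1=(\theta\mathbf 1_\Omega)*\gamma,\qquad\omega_0=((1-\theta)\mathbf 1_\Omega)*\gamma.$$
As $h\downarrow0$, dominated convergence gives $\nabla((\theta\psi_h)*\gamma)\to\nabla\omega_1$ pointwise. Moreover, by (4), (16) and (20),
$$\int w\,\|\nabla((\theta\psi_h)*\gamma)\|_P\le\int\rho\,\|\nabla(\theta\psi_h)\|_P\le\ell_h+3n\le10n+Y.$$
Fatou's lemma gives $\int w\|\nabla\omega_1\|_P\le10n+Y$.

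For the other part, note that $\omega_0\le\omega$ and $\omega_0\le\mathbf 1_{\Omega\cap\mathcal S}*\gamma$. By (17) and Jensen's inequality,
$$\int w\|\nabla\omega_0\|_P\le\frac{2R}r\int m\sqrt{\omega_0}\le\frac{2R}r\int\mu\sqrt{\omega_0*\gamma}\le\frac{2RQ}r.$$

Adding the two parts and using (18), we obtain
$$X\le10n+D+\tfrac34X+2RQ/r.$$
Since $X$ is finite, the term $\frac34X$ can be absorbed on the left. With (18) to (20), this proves
$$\max\{D,X,Y,\ell_h\}\le C(n+Re/s).\tag{21}$$

*Step 4: the two claims.* Differentiating the Gaussian density twice gives $G_s(\mu)=-s^2\int\mu\,\nabla^2(\omega*\gamma)$. Move one derivative and the convolution with $\gamma$ onto $\mu$. Then (17) gives
$$\operatorname{tr}(PG_s(\mu))=s^2\int\nabla m^\top P\nabla\omega\le s^2\int\left(\|V\|_P+\frac m\omega\|\nabla\omega\|_P\right)\frac{2R}r\omega^{3/4}=\frac{2Rs^2}r(D+X).$$
By (21), this proves (7).

The left-hand side of (8) equals $\int_{\{0<d<h\}}\mu*\gamma_s$. The part inside $\mathcal S$ is at most $Q$. Outside $\mathcal S$ we have $\theta\|\nabla f\|_P\ge1$, so by (16) the remaining part is at most $h\ell_h$. Now (21) proves (8). ∎

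### Proof of Lemma 3

*The truncation is negligible.* For a symmetric matrix $A$ with $\|A\|_F=1$, the variable $z^\top Az$ has variance $2$. Hence each summand in (9) has conditional mean of Frobenius norm at most $\sqrt2$.

It follows that $\hat G_t$ is the sum of a matrix of Frobenius norm at most $\sqrt2$ and an average $W$ of martingale differences, with $\mathbb E\|W\|_F^2\le(n^2+n)/\tau$. If $\|\hat G_t\|_F>4$, then $\|W\|_F>2$ and so $\|\hat G_t\|_F\le\|W\|_F^2$. Therefore
$$\mathbb E\|\tilde G_t-\hat G_t\|_F\le\frac{2n^2}\tau\le\frac2{c_0n\Lambda}.\tag{22}$$
Since $(s_k,z_k)$ is independent of the walk before step $k$, we also have
$$\mathbb E[\hat G_t]=\frac1\tau\sum_{k=1}^\tau\mathbb E_{s\sim\nu}\left[(1-s)G_s(\mu_k)\right].\tag{23}$$

*The trace.* Multiply (10) by $P$ and take traces. By (3), (7), (22) and (23),
$$\mathbb E[R_{t+1}^2]-R^2\le-\eta\beta R^2+\eta\beta n+C\eta\left(\frac{nR}\Lambda+R^2\bar e+\frac{R^2}{c_0n\Lambda}\right).$$
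Insert Lemma 1 and use $n/\Lambda=100n^2\beta$. For large $c_0$, the right-hand side is at most
$$\eta\beta\left(-\tfrac34R^2+Cn^2R+n\right)+C\eta pR^2.$$
Since $Cn^2R\le R^2/4+C^2n^4$, inequality (12) follows.

*The determinant.* The matrix $\Xi=\eta(\tilde G_t-\beta I)$ satisfies $\|\Xi\|_F\le5\eta\le1/2$. The last term of (10) can only increase the determinant. Hence
$$\log\det B_{t+1}-\log\det B_t\ge\operatorname{tr}\Xi-\|\Xi\|_F^2\ge\eta\operatorname{tr}\tilde G_t-0.02\,\eta/\Lambda.$$
By (22), $\mathbb E\operatorname{tr}\tilde G_t\ge\mathbb E\operatorname{tr}\hat G_t-0.01/\Lambda$ for large $c_0$.

Differentiating $\gamma_s$ in $s$ shows that $\tau^{-1}\sum_k\operatorname{tr}G_s(\mu_k)=-s\,a'(s)$. Thus (23) and an integration by parts give
$$\mathbb E\operatorname{tr}\hat G_t=-\frac1\Lambda\int_{s_0}^1(1-s)a'(s)\,ds=\frac1\Lambda\left((1-s_0)a(s_0)-\int_{s_0}^1a(s)\,ds\right).$$
This proves (13). ∎

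### Proof of Lemma 4

We choose $c_1$ first, then $c_2$, and finally $c_0$. Take $c_1\ge1$ with $16C_1/c_1^2\le0.01$.

Let $\Upsilon_t=1600n\log(1+R_t^2/\bar R^2)$ be the first term of $\Gamma(PB_t)$. Note that $1600n\beta=16/\Lambda$. By concavity of the logarithm and (12),
$$\mathbb E[\Upsilon_{t+1}]-\Upsilon_t\le\frac\eta\Lambda\left(0.01-4\cdot\mathbf 1\{R>\bar R\}\right)+Cn\eta p.\tag{24}$$

*Case $R>\bar R$.* By (13) and $0\le a\le1$, the term $-\log\det B_t$ increases in expectation by at most $2\eta/\Lambda$. The objective does not increase. The claim follows from (24).

*Case $R\le\bar R$.* We first bound $a(s_0)$ from below. Let $y\notin\mathcal S$ and put $g=B_t^{-1/2}\nabla f(y)$. Then $1<\|\nabla f(y)\|_P\le R\|g\|$, so $\|g\|>1/\bar R$. Smoothness, Assumption 3 and (11) give
$$f(y+s_0B_t^{-1/2}z)-f(y)\le s_0\langle g,z\rangle+\frac{s_0^2\kappa^4}{2\eta\beta}\|z\|^2.$$
The right-hand side is negative when both
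$$\langle g,z\rangle\le-\|g\|/2\qquad\text{and}\qquad\|z\|^2\le\frac{\eta\beta}{s_0\kappa^4\bar R}.$$
The first event has probability above $0.3$. By Markov's inequality, the second fails with probability at most
$$\frac{ns_0\kappa^4\bar R}{\eta\beta}=250000\,c_1c_0^{-4}\Lambda^2e^{-\Lambda/5},$$
which is at most $0.05$ for large $c_0$. A mutation of size $s_0$ therefore improves any $y\notin\mathcal S$ with probability at least $1/4$.

Applying this at $x_t$ gives $\Pr[y_1\in\Omega,\ y_k\notin\mathcal S]\ge1/4-p$. Applying it again at $y_k$ gives $a(s_0)\ge1/16-p/4$. Hence
$$(1-s_0)a(s_0)\ge0.06-p.\tag{25}$$

Next put $h=1/(c_2n)$ and $\pi=\Pr[f(x_{t+1})\le f(x_t)-h]$. Any offspring that improves on $x_t$ by at least $h$ causes this event. Multiply (8) by $s\le1$, and average over $k$ and $s\sim\nu$:
$$\frac1\Lambda\int_{s_0}^1a(s)\,ds=\mathbb E_{s\sim\nu}[s\,a(s)]\le\pi+\bar e+Ch\left(\frac n\Lambda+\bar R\,\bar e\right).$$
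For large $c_0$, Lemma 1 gives $\bar e\le10^{-3}/(n\Lambda)+p$. Choosing $c_2$ large in terms of $c_1$, we obtain
$$\frac1\Lambda\int_{s_0}^1a(s)\,ds\le\pi+\frac{0.01}\Lambda+Cnp.\tag{26}$$

By (13), (25) and (26), the expected change of $-\log\det B_t$ is at most $-0.02\eta/\Lambda+\eta\pi+Cn\eta p$. The objective term in (14) has expected change at most $-c_2\eta nh\pi=-\eta\pi$. Adding (24) proves the claim. ∎

## Appendix C: Proofs of the main results

### Proof of Theorem 1

Let $T'\le T''$ be stopping times, with $T'$ finite and $\mathbb E[\Psi_{T'}]<\infty$. Suppose that $x_t\notin\mathcal S$ for $T'\le t<T''$, and that at most one of these generations hits. Then $\mathbb E\sum_{T'\le t<T''}p_t\le1$.

Sum Lemma 4 over $T'\le t<\min(T'',T'+N)$ and let $N\to\infty$. Since $\Psi_t\ge0$, monotone convergence shows that $T''$ is almost surely finite. Fatou's lemma then gives
$$\frac\eta{100\Lambda}\,\mathbb E[T''-T']+\mathbb E[\Psi_{T''}]\le\mathbb E[\Psi_{T'}]+Cn\eta.\tag{27}$$

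We may assume $x_0\notin\mathcal S$. Until the first hit, all incumbents then lie outside $\mathcal S$. So (27) applies with $T'=0$ and $T''=T$.

By (3) and $B_0=I$, we have $\Gamma(PB_0)\le Cn\Lambda$. Undoing the normalization of $f$,
$$\Psi_0\le Cn\Lambda+c_2\eta nL\Delta/\epsilon^2.$$
Substituting into (27) and using $\eta^{-1}=2500\Lambda$ gives the bound on $\mathbb E[T]$. Multiplying by $2(\tau+1)$ gives the number of comparisons. ∎

### Proof of Corollary 1

Let $N=\lceil\log_2(\Delta/\delta)\rceil$. Assumption 3 at the two ends of the stated range implies $\Delta/\delta\le\kappa^4$, so $N\le C\Lambda$.

Let $T_j$ be the first $t$ with $f(x_t)-f_*\le2^{-j}\Delta$, and put $\epsilon_j^2=2^{-j}\lambda\Delta$. Every $\epsilon_j$-stationary point has gap at most $2^{-j-1}\Delta$. Hence the incumbents $x_t$ with $T_j\le t<T_{j+1}$ are not $\epsilon_j$-stationary, and a hit ends this phase. By induction on $j<N$, inequality (27) applies to $(T_j,T_{j+1})$ with accuracy $\epsilon_j$.

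The John matrix for accuracy $\epsilon_j$ can be taken to be $P_j=2^{-j}P_0$. By (14), $\Gamma(P_{j+1}B)\le\Gamma(P_jB)+n\log2$. The normalized gap at time $T_j$ is at most $L/\lambda$. Summing (27) over the phases gives
$$\frac\eta{100\Lambda}\,\mathbb E[T_N]\le Cn\Lambda+N\left(n\log2+c_2\eta n\frac L\lambda+Cn\eta\right).$$
Thus $\mathbb E[T_N]\le Cn\Lambda(NL/\lambda+\Lambda^2)$. Multiplying by $2(\tau+1)$ completes the proof. ∎

### Proof of Corollary 2

Let $\hat f$ be the batch average. It is nonnegative and $(L,K)$-smooth, and $\mathbb E[\hat f(x_0)]=f(x_0)$. Apply Theorem 1 conditionally on the batch, and then Markov's inequality. With probability at least $0.9$, an $\epsilon$-stationary point of $\hat f$ is evaluated within
$$N=\left\lceil Cn\Lambda\left(Lf(x_0)/\epsilon^2+\Lambda^2\right)\right\rceil$$
generations.

By (11), each mutation has expected Euclidean length at most $\kappa\sqrt{n/(\eta\beta)}$. With probability at least $0.9$, all points evaluated in these generations therefore lie in the ball around $x_0$ of radius
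$$\varrho=10N(\tau+1)\kappa\sqrt{n/(\eta\beta)}.$$

Take a Euclidean $1/\kappa$-net of this ball with at most $(3\kappa\varrho)^n$ points. Take also a $1/2$-net of $K$ in the norm $\|\cdot\|_K$ with at most $5^n$ points. For $x$ in the first net and $v$ in the second, Hoeffding's inequality gives
$$\Pr\left[\langle\nabla\hat f(x)-\nabla f(x),v\rangle>\epsilon/2\right]\le e^{-b\epsilon^2/(8\sigma^2)}.$$
Choose
$$b=1+\left\lceil8\sigma^2\epsilon^{-2}\left(n\log(15\kappa\varrho)+\log10\right)\right\rceil.$$
With probability at least $0.9$, we then have $\|\nabla\hat f-\nabla f\|_{K^*}\le\epsilon$ at every point of the first net.

By Assumption 3, $\|v\|\le1/\kappa$ implies $L\|v\|_K\le\epsilon$. Smoothness of $f$ and $\hat f$ therefore gives $\|\nabla\hat f-\nabla f\|_{K^*}\le3\epsilon$ on the whole ball. On the intersection of the three events, a $4\epsilon$-stationary point of $f$ is evaluated using at most $b(N(\tau+1)+1)$ component evaluations. ∎
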